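# An Exact Account of Monotone Set Comparisons in ASPIC⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

Modgil and Prakken showed that well-defined ASPIC⁺ frameworks satisfy the rationality postulates if the argument ordering is *reasonable*. We determine how far this can be improved for orderings that compare the arguments' sets of fallible elements, are fixed independently of the theory, and are monotone, in that adding fallible elements never helps an argument. To guarantee the postulates in all well-defined SAFs, reasonableness is necessary. For their consistent-premise counterparts, the c-SAFs, it is not, and we give the exact condition. Even then, an ordering on $n$ elements must leave a fraction at least $1/3-(3/4)^n$ of all pairs of sets unranked. The orderings that rank the most pairs are exactly the elitist weakest-link orderings of linear orders, extended by strict inclusion. Within the same class we find the greatest lifting of priorities, show that a numerical measure of strength takes at most $3n-2$ values ($n\ge2$), and prove that the exact condition is coNP-complete.

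## 1 Introduction

Structured argumentation resolves conflicts by comparing the arguments involved. In ASPIC⁺, a rebutting or undermining attack by a contradictory fails if the attacker is weaker than its target, and the successful attacks are evaluated under Dung's semantics [3]. An ordering that ranks more pairs of arguments can therefore settle more conflicts. However, it may also cancel every attack in a conflict, so that Caminada and Amgoud's consistency postulates [2] are violated.

Modgil and Prakken [7] proved that this cannot happen in a well-defined framework with a *reasonable* ordering. Their results cover both structured argumentation frameworks (SAFs) and the c-SAFs that they introduced for arguments with consistent premises. They asked which set comparisons could replace their elitist and democratic ones, gave a sufficient condition, and left other rankings for future work. One later proposal was to ignore the rules that two arguments share [12]. Dyrkolbotn, Pedersen and Broersen [4] showed that this can lead to inconsistency.

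In this paper we consider all *monotone set comparisons* at once. These depend only on the ordinary premises and defeasible rules that arguments use, and never reward the addition of such elements. They need not be transitive, total or derived from priorities. They include the elitist weakest-link ordering and products of probabilities, but not the last-link or democratic orderings. We make three main contributions.

First, Section 3 characterises the comparisons that guarantee the postulates in every well-defined framework. For SAFs, the condition of [7] is best possible. For c-SAFs, a strictly weaker condition is necessary and sufficient. On $n$ elements there are $n!$ maximal comparisons of the first kind, and doubly exponentially many of the second.

Second, Section 4.1 proves a sharp lower bound on the number of pairs that any of these comparisons leaves unranked, and identifies all comparisons that attain it. No priority order is assumed. Both a linear order and the weakest-link principle follow from requiring consistency together with as many ranked pairs as possible.

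Third, Sections 4.2 and 4.3 treat the usual ways of defining comparisons. We find the greatest lifting of priorities for each kind of framework, and both strictly extend the elitist lifting. We also give a sharp bound for numerical measures. Section 5 discusses related work, and the proofs are in the Appendix.

## 2 Argumentation, Preferences and Consistency

### 2.1 Background

We recall the definitions of [7]. An *argumentation theory* has a language $\mathcal L$, strict rules ($\to$), defeasible rules ($\Rightarrow$), a name $n(r)\in\mathcal L$ for each defeasible rule $r$, and disjoint sets $\mathcal K_n$ of axioms and $\mathcal K_p$ of ordinary premises. The order of a rule's antecedents is immaterial.

Each formula $\psi$ has a set $\overline\psi$ of conflicting formulas. A formula $\varphi\in\overline\psi$ is a *contradictory* of $\psi$ if also $\psi\in\overline\varphi$, and a *contrary* otherwise. Every formula has a contradictory. We write $S\vdash\varphi$ if $\varphi$ is in the closure of $S$ under strict rules. A set $S$ is *consistent* if there are no $\varphi,\psi\in S$ with $\varphi\in\overline\psi$. It is *c-consistent* if its closure contains no pair of contradictories.

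*Arguments* are finite inference trees built from premises and rules. We write $\mathtt{Conc}(A)$ for the conclusion of $A$, and $F(A)$ for its set of *fallible elements*, that is, its ordinary premises and defeasible rules. Call $A$ *exposed* if it is an ordinary premise or has a defeasible top rule, and let $\mathtt{top}(A)$ be that premise or rule. Let $\mathtt{Exp}(A)$ be the set of exposed sub-arguments of $A$, possibly including $A$. Thus $F(A)=\{\mathtt{top}(A'):A'\in\mathtt{Exp}(A)\}$.

**Definition 1 [Attacks and defeats].** $B$ *attacks* $A$ on $A'\in\mathtt{Exp}(A)$ if

- $\mathtt{Conc}(B)\in\overline{\mathtt{Conc}(A')}$ (rebutting or undermining), or
- $A'$ has top rule $r$ and $\mathtt{Conc}(B)\in\overline{n(r)}$ (undercutting).

Given a strict preference $\prec$, an attack is a *defeat* unless it rebuts or undermines by a contradictory and $B\prec A'$.

A *SAF* consists of all arguments of a theory, their attacks and an ordering. A *c-SAF* retains only the arguments with c-consistent premises. We write $S-x$ for $S\setminus\{x\}$.

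**Definition 2 [Well-defined frameworks].** A SAF is *well defined* if the closure of $\mathcal K_n$ is consistent, no formula with a contrary is an axiom or the consequent of a strict rule, and one of the following holds.

- *Contraposition.* If $S\vdash\varphi$, $s\in S$ and $\varphi'$ is a contradictory of $\varphi$, then $(S-s)\cup\{\varphi'\}$ derives a contradictory of $s$.
- *Transposition.* Replacing an antecedent $s$ of a strict rule by a contradictory of its consequent gives the antecedents of a strict rule for a contradictory of $s$.

A well-defined c-SAF must in addition be *c-classical*: if $S$ is minimally c-inconsistent and $s\in S$, then $S-s$ derives a contradictory of $s$.

A set $E$ *defends* $A$ if each defeater of $A$ is defeated by a member of $E$. It is *admissible* if it has no internal defeats and defends its members, and *complete* if it also contains every argument it defends. Every admissible set is contained in a complete one [3].

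**Definition 3 [Rationality].** A (c-)SAF is *rational* if no admissible set has an internal attack, and every complete extension is closed under sub-arguments and has a consistent set of conclusions that is closed under strict rules.

The first clause makes the attack-based and defeat-based extensions of [7] coincide. The second comprises the four postulates.

A *strict continuation* of some arguments has exactly their fallible elements, and at least their axioms and strict rules. An ordering is *reasonable* [7, Definition 18] if it meets two conditions.

1. Arguments without fallible elements are stronger than all fallible arguments and weaker than none. Strictly continuing a single argument neither weakens nor strengthens it.
2. There are no arguments $C_1,\dots,C_k$ ($k\ge1$) such that each $C_i$ is strictly preferred to some strict continuation of the others.

Theorems 12–15 and Proposition 16 of [7] say that every well-defined (c-)SAF with a reasonable ordering is rational.

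### 2.2 Monotone Set Comparisons

**Definition 4 [Comparisons].** A *comparison* on a set $U$ is an asymmetric relation $\lhd$ on the finite subsets of $U$ such that

1. $\Gamma\lhd\emptyset$ for all $\Gamma\ne\emptyset$;
2. if $\Gamma\lhd\Delta$, $\Gamma\subseteq\Gamma'$ and $\Delta'\subseteq\Delta$, then $\Gamma'\lhd\Delta'$ (*monotonicity*).

Henceforth all comparisons are monotone. Note that $\emptyset\lhd\Delta$ never holds, since it would give $\emptyset\lhd\emptyset$.

A *theory over $U$* is one whose fallible elements are identified with distinct members of $U$. Its arguments are ordered by $B\prec A$ iff $F(B)\lhd F(A)$. The comparison is thus fixed without knowing what the premises and rules say.

**Definition 5 [Safety].** A comparison is *safe* if every well-defined SAF over $U$ is rational under this ordering. It is *c-safe* if every well-defined c-SAF over $U$ is.

Given a preorder on $U$ with strict part $<$, the *elitist* comparison is defined by $\Gamma\lhd_{\mathtt{Eli}}\Delta$ iff $\exists x\in\Gamma\ \forall y\in\Delta: x<y$. It suffers from a form of *drowning* [1]: a shared weakest element hides all other differences. The next example shows the danger of repairing this, a phenomenon found in [4].

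**Example 1.** Take the defeasible rules $m:\ \Rightarrow p$, $a:\ p\Rightarrow q$ and $b:\ \Rightarrow r$, and the strict rules
$$p,q\to\neg r,\qquad p,r\to\neg q,\qquad q,r\to\neg p.$$
Give $m,b,a$ the probabilities $0.7,0.8,0.9$, and compare sets by their products. Then
$$\{m,a\}\lhd\{b\},\qquad \{m,b\}\lhd\{m,a\},\qquad \{m,a,b\}\lhd\{m\}.$$
Every attack fails, so $p,q,r$ and their negations are all justified. The elitist comparison for $m<b<a$ omits only the middle one of these three preferences.

## 3 Properties and Postulates

### 3.1 Rationality Postulates for SAFs

**Definition 6 [Deadlocks].** A *deadlock* is a finite non-empty $W\subseteq U$ such that $W\lhd\{x\}$ for all $x\in W$.

**Theorem 2 [Safe comparisons].** For a comparison $\lhd$, the following are equivalent.

1. $\lhd$ is safe.
2. $\lhd$ has no deadlock.
3. $\lhd$ is contained in $\lhd_{\mathtt{Eli}}$ for some linear order on $U$.
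4. The induced ordering is reasonable in every SAF over $U$.

### 3.2 Rationality Postulates for c-SAFs

Although [7] uses one condition on orderings for both kinds of framework, c-classicality allows a weaker one. It ensures that the last fallible steps in a conflict can be attacked without using those steps.

**Definition 7 [c-deadlocks].** A *c-deadlock* is a partition of a finite non-empty $W\subseteq U$ into blocks, such that each block $C$ has a *head* $t\in C$ with $W-t\lhd C$.

In Example 1 the blocks are $\{m,a\}$, with head $a$, and $\{b\}$. By monotonicity, the set underlying a c-deadlock is a deadlock.

**Theorem 3 [c-safe comparisons].** A comparison is c-safe iff it has no c-deadlock. Moreover:

1. If it has none, every well-defined SAF over $U$ that is c-classical or closed under contraposition is also rational.
2. If it has one, some finite well-defined c-SAF over $U$ has arguments with contradictory conclusions and no defeats at all.

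Full classical logic does not remove the problem. Its effect depends on whether rules can be left unnamed, as in [8], and so be immune to undercutting.

**Proposition 4.** If $\lhd$ has a c-deadlock, there is a theory over $U$, with classical propositional inference as its strict rules and one consistent axiom as its only premise, such that:

1. without undercutting, the conclusions of every complete extension are classically inconsistent;
2. with undercutting, defeasible arguments exist but none belongs to an admissible set.

### 3.3 Comparison of the Two Conditions

A single linear order certifies safety. The next result shows that c-safety is considerably more complex.

**Theorem 5.**

1. On $n\ge4$ elements there are exactly $n!$ inclusion-maximal safe comparisons, and at least $2^{\binom{n-2}{\lfloor (n-2)/2\rfloor}}$ inclusion-maximal c-safe comparisons.
2. Given a finite $U$ and a list of pairs of its subsets, one can decide in polynomial time whether some safe comparison contains all the pairs. For c-safe comparisons the problem is coNP-complete.

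## 4 Instantiating Set Comparisons

We begin with the comparisons that will turn out to be optimal. The first is a familiar way of lifting partial orders to sets (compare [5]).

**Definition 8 [Dominance].** Given a preorder on $U$:

- $\Gamma\lhd_{\mathtt{Dom}}\Delta$ iff $\Gamma\neq\emptyset$ and $\forall y\in\Delta\ \exists x\in\Gamma: x<y$;
- $\Gamma\lhd^+_{\mathtt{Dom}}\Delta$ iff $\Gamma\lhd_{\mathtt{Dom}}\Delta$ or $\Gamma\supsetneq\Delta$.

For a linear order, $\lhd_{\mathtt{Dom}}$ equals $\lhd_{\mathtt{Eli}}$, and we write $\lhd^+_{\mathtt{Eli}}$ for $\lhd^+_{\mathtt{Dom}}$.

**Proposition 6.** Both relations are transitive comparisons. The first is safe. The second is c-safe, but is not safe if $|U|\ge2$.

**Example 7.** If the only priorities are $b_1<a_1$ and $b_2<a_2$, dominance ranks $\{b_1,b_2\}$ below $\{a_1,a_2\}$, whereas the elitist comparison does not.

Strict inclusion also changes conclusions. Take only the rules $\Rightarrow p$ and $p\Rightarrow\neg p$, with no priorities. Under $\lhd_{\mathtt{Eli}}$, the self-defeating argument for $\neg p$ keeps $p$ out of the grounded (least complete) extension. Under $\lhd^+_{\mathtt{Dom}}$, its attack fails and $p$ is justified.

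### 4.1 A Lower Bound on Unranked Pairs

**Theorem 8 [Most decisive comparisons].** A c-safe comparison on $n$ elements contains at most
$$g(n)=\frac{4^n-1}{3}+\frac{3^n-1}{2}-(2^n-1)$$
pairs. Equality holds iff it is $\lhd^+_{\mathtt{Eli}}$ for some linear order. In particular, two independent uniformly random subsets are ranked in neither direction with probability at least $1/3-(3/4)^n$.

By Theorem 2, the maximum for safe comparisons is $(4^n-1)/3$. So the many additional comparisons of Theorem 5 improve only a lower-order term. For $n=3$, at most 27 of the 28 unordered pairs of distinct sets can be ranked. In an extremal comparison the remaining pair has the form $\{m,a\},\{m,b\}$ of Example 1.

When a linear order is given, we can say exactly which pairs must remain unranked.

**Proposition 9 [Drowning].** Let $<$ be a linear order, and let $\lhd$ be a comparison with $\{x\}\lhd\{y\}$ whenever $x<y$. Then $\lhd$ is c-safe iff it is contained in $\lhd^+_{\mathtt{Eli}}$.

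Thus, if two sets share their weakest element and neither includes the other, ranking even this one pair forfeits the guarantee of consistency.

### 4.2 The Greatest Liftings of Priorities

An *embedding* of preorders is an injection $h$ with $x\le y$ iff $h(x)\le h(y)$.

**Definition 9 [Liftings].** A *lifting* assigns a comparison $\lhd_P$ to each finite preorder $P$, such that

1. $x<y$ implies $\{x\}\lhd_P\{y\}$;
2. for every embedding $h:P\to Q$, $\Gamma\lhd_P\Delta$ iff $h(\Gamma)\lhd_Q h(\Delta)$.

It is safe (c-safe) if every $\lhd_P$ is.

The second condition says that only the priorities among the elements being compared matter. The elitist comparison and both dominance comparisons are liftings.

**Theorem 10 [Greatest liftings].** A lifting is safe iff it is contained in $\lhd_{\mathtt{Dom}}$ on every finite preorder. It is c-safe iff it is contained in $\lhd^+_{\mathtt{Dom}}$ on every finite preorder.

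For monotone liftings applied to all fallible elements, this answers the question in [7, Section 5.1] of which other comparisons can be used.

### 4.3 Numerical Measures of Strength

A *measure* on a finite $U$ is a real function $f$ on its subsets such that $f(\Gamma)\le f(\Delta)$ for $\Delta\subseteq\Gamma$, and $f(\Gamma)<f(\emptyset)$ for $\Gamma\neq\emptyset$. It defines the comparison $\Gamma\lhd\Delta$ iff $f(\Gamma)<f(\Delta)$.

**Theorem 11 [Degrees of strength].** Let $|U|=n\ge2$.

1. A measure is safe iff $f(\Gamma)=\min_{x\in\Gamma}f(\{x\})$ for all $\Gamma\neq\emptyset$. It then takes at most $n+1$ values.
2. A c-safe measure takes at most $3n-2$ values, and this bound is attained.
3. If $n\ge4$, no c-safe measure decreases strictly whenever an element is added.

Hence, on four or more elements, multiplying probabilities fails to be c-safe for *every* assignment of values in $(0,1)$.

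## 5 A Discussion of Some Related Work

### 5.1 Comparison with Other Results on Argument Orderings

The closest work is that of Dyrkolbotn, Pedersen and Broersen [4]. They show that a version of the elitist lifting and the disjoint lifting of Young, Modgil and Rodrigues [12] can yield inconsistency, and they give conditions that avoid it. On linear orders the disjoint lifting ranks all distinct sets. Theorem 8 excludes every monotone comparison that comes close to doing so, and Proposition 9 identifies each preference that causes a failure.

Heyninck, Pardo and Straßer [6] prove consistency under contraposition for several liftings in assumption-based argumentation. Spaans [11] studies principles for numerical argument strength, and Prakken [10] uses the lottery paradox to argue for weakening the postulates. To our knowledge, the exact conditions and extremal bounds given here are new. The elimination argument for Theorem 2 is a standard way of extracting a linear order from a choice function.

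### 5.2 Orderings Outside the Class

Monotonicity cannot be dropped from Theorem 8. Rank the non-empty subsets of $\{1,\dots,n\}$ by $\sum_{x\in\Gamma}2^x$, with larger sums stronger, and put $\emptyset$ on top. This ranks all distinct sets. It is reasonable, because a union is never weaker than its weakest part. However, it allows a fallible argument to be strengthened by adding irrelevant premises.

The restriction to sets also matters. In [4, 12], rules are reordered according to argument structure before they are compared. Another option, in the spirit of Pollock's weakest-link principle [9], is to take a minimum across strict inferences.

**Proposition 12.** Let $f$ be any real function on finite sets of fallible elements. Put $s(A)=\min\{f(F(A')):A'\in\mathtt{Exp}(A)\}$, with $\min\emptyset=\infty$, and let $B\prec A$ iff $s(B)<s(A)$. Then every well-defined (c-)SAF with this ordering is rational.

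If $f$ is a measure, then $s(A)=f(F(A))$ for all exposed $A$. Products of probabilities can therefore be used for these arguments, provided that arguments with a strict top rule are treated differently.

## 6 Conclusions

For monotone set comparisons that must work in every well-defined theory, the rationality results of [7] are optimal for SAFs and can be strictly improved for c-SAFs. For liftings of priorities, the largest possible improvement on the elitist comparison is to exchange its two quantifiers and, for c-SAFs, to add strict inclusion. Asymptotically, a third of all pairs of sets must remain unranked.

Modgil and Prakken argued that preferences cannot be properly applied without the structure of arguments. Our bounds show that the set of fallible elements does not retain enough of that structure to avoid drowning. We have not characterised the orderings that depend on the whole inference tree.

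## 7 Appendix

### 7.1 Proofs for Section 3

The first two lemmas hold for arbitrary orderings $\prec$.

**Lemma 13.** A well-defined (c-)SAF is rational if, for each complete extension $E$, the set
$$X_E=\mathcal K_n\cup\{\mathtt{Conc}(A):A\in E\text{ is exposed}\}$$
is c-consistent.

*Proof.* An argument defeats $A$ iff it defeats a member of $\mathtt{Exp}(A)$. So the following holds for every complete $E$, without any assumption on $X_E$:

(∗) An argument $A$ of the framework is in $E$ iff $\mathtt{Exp}(A)\subseteq E$.

This gives sub-argument closure. Applying a strict rule to members of $E$ yields an argument with premises in $X_E$. That argument is c-consistent, so it belongs to the framework, and to $E$ by (∗).

All conclusions of $E$ follow strictly from $X_E$, so no two are contradictories. Suppose that $A,B\in E$ and $\mathtt{Conc}(B)$ is a contrary of $\mathtt{Conc}(A)$. By Definition 2, $A$ is exposed, so $B$ defeats $A$, which is impossible. The conclusions are therefore consistent.

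Consistency and sub-argument closure exclude rebutting and undermining within $E$. Undercuts are always defeats, so they are excluded too. Finally, every admissible set lies in a complete extension. ∎

Call a set $G$ of exposed arguments *closed* if $\mathtt{Exp}(A)\subseteq G$ for all $A\in G$. A member is *maximal* if it is not a proper sub-argument of another member.

**Lemma 14.** If a well-defined (c-)SAF is not rational, there is a finite non-empty closed set $G$ such that, for each maximal $A\in G$:

(a) $\mathtt{top}(A)\notin F(A')$ for all $A'\in G-A$;

(b) some argument $B$ has $B\prec A$ and $\mathtt{Exp}(B)\subseteq G$;

(c) if the theory is c-classical or closed under contraposition, then $B$ can be chosen with $\mathtt{Exp}(B)\subseteq G-A$ or $\mathtt{Exp}(B)=\mathtt{Exp}(A)$.

*Proof.* By Lemma 13, some $X_E$ is c-inconsistent. Derivations are finite, so by (∗) there is a finite closed $G\subseteq E$ with $\mathcal K_n\cup\mathtt{Conc}(G)$ c-inconsistent. Choose $G$ inclusion-minimal. It is non-empty because the closure of $\mathcal K_n$ is consistent.

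Let $A\in G$ be maximal and $\psi=\mathtt{Conc}(A)$. Since $G-A$ is closed, $\mathcal K_n\cup\mathtt{Conc}(G-A)$ is c-consistent, and so does not contain $\psi$. Thus no member of $G-A$ has the same top as $A$. As $G-A$ is closed, (a) follows.

Let $S$ be a minimal c-inconsistent subset of $\mathcal K_n\cup\mathtt{Conc}(G)$. Then $\psi\in S$, and $S$ derives contradictories $\varphi$ and $\varphi'$. We derive a contradictory of $\psi$, using the first applicable case.

1. *The theory is c-classical.* Then $S-\psi$ derives one.
2. *Contraposition holds.* Choose $s\in S$, with $s\neq\psi$ if possible. Then $(S-s)\cup\{\varphi'\}$ derives a contradictory $s'$ of $s$, so $S\vdash s'$. If $S=\{\psi\}$, we are done. Otherwise, contrapose $S\vdash s'$ at $\psi$, using the contradictory $s$ of $s'$. This shows that $(S-\psi)\cup\{s\}=S-\psi$ derives a contradictory of $\psi$.
3. *Transposition holds.* By minimality of $S$, $\psi$ is a leaf of one of the two derivations, say that of $\varphi$. Let $\varphi=\varphi_0,\dots,\varphi_k=\psi$ be the path from its root to this leaf. We know that $S$ derives a contradictory of $\varphi_0$. If it derives one of $\varphi_i$, then transposing the rule applied at $\varphi_i$ gives one of $\varphi_{i+1}$, since the rule's other antecedents follow from $S$.

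In the resulting derivation, replace each leaf that is not an axiom by a member of $G$ with that conclusion. This gives an argument $B$ with $\mathtt{Exp}(B)\subseteq G$. In cases 1 and 2 the leaves lie in $S-\psi$ or in $\{\psi\}$, which gives (c).

In a SAF, $B$ belongs to the framework. In a c-SAF, case 1 applies, so the premises of $B$ lie in the c-consistent set $\mathcal K_n\cup\mathtt{Conc}(G-A)$, and again $B$ belongs to the framework. By (∗), $B\in E$. It attacks $A$ on $A$ without defeating it, so $B\prec A$. ∎

In the next two proofs, the counterexamples use a language of literals in which each literal conflicts only with its complement. They have no premises, and their rules are named by fresh atoms. For a set $Z$ of at least two atoms, let $R(Z)$ consist of the strict rules $Z-z\to\neg z$ for $z\in Z$. This set is closed under transposition.

**Theorem 2 [Safe comparisons].**

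*Proof.* (2)⇒(1). Suppose that some well-defined SAF is not rational. Take $G$ from Lemma 14, and let $W=\bigcup_{A\in G}F(A)$. Each $x\in W$ lies in $F(A)$ for a maximal $A$. By (b) and monotonicity, $W\lhd\{x\}$. So $W$ is a deadlock.

(2)⇒(3). First let $U$ be finite. Starting from $W=U$, repeatedly delete an element $w$ for which $W\lhd\{w\}$ fails. Order the elements $w_1<\dots<w_n$ as they are deleted. Suppose $\Gamma\lhd\Delta$, and let $w_i$ be least in $\Gamma\cup\Delta$. If $w_i\in\Delta$, monotonicity gives $\{w_i,\dots,w_n\}\lhd\{w_i\}$, contrary to the choice of $w_i$. Hence $w_i\in\Gamma\setminus\Delta$, and $\Gamma\lhd_{\mathtt{Eli}}\Delta$. For infinite $U$, apply propositional compactness, since each pair constrains the order on only finitely many elements.

(3)⇒(4). The first condition of reasonableness follows from Definition 4. For the second, choose a $C_i$ containing the least element of $\bigcup_jF(C_j)$, or any $C_i$ if this union is empty. No strict continuation of the others is weaker than $C_i$.

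(1)⇒(2) and (4)⇒(2). Let $W$ be a deadlock. For $x\in W$, let $x$ be the rule $\Rightarrow p_x$. Put $Z=\{p_x,q_x:x\in W\}$, and take the strict rules $R(Z)$ together with all $p_x\to q_x$ and $\neg q_x\to\neg p_x$. The SAF is well defined.

Each member of $Z$ has exactly one argument, and each argument for a negative literal has fallible set $W$. Since $W\lhd\{x\}$ for all $x$, there are no defeats. So the only complete extension concludes both $p_x$ and $\neg p_x$. The arguments for the members of $Z$ also violate the second condition of reasonableness. ∎

**Theorem 3 [c-safe comparisons].**

*Proof.* Suppose that a well-defined (c-)SAF, c-classical or closed under contraposition, is not rational. Take $G$ from Lemma 14, with maximal members $A_1,\dots,A_k$ and corresponding arguments $B_i$. Put $t_i=\mathtt{top}(A_i)$ and $W=\bigcup_iF(A_i)$.

We cannot have $\mathtt{Exp}(B_i)=\mathtt{Exp}(A_i)$, since $\lhd$ is irreflexive. By (a) and (c), $F(B_i)\subseteq W-t_i$, so $W-t_i\lhd F(A_i)$. Assign each element of $W$ to one $F(A_i)$ containing it. By (a), this gives a partition with $t_i\in C_i\subseteq F(A_i)$. It is a c-deadlock by monotonicity.

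Conversely, take a c-deadlock on $W$. Then $|W|\ge2$, since $\emptyset\lhd C$ is impossible. Let a non-head $x$ be the rule $\Rightarrow p_x$, and let the head $t$ of a block $C$ be the rule
$$\{p_x:x\in C-t\}\Rightarrow p_t.$$
The strict rules are $R(Z)$, for $Z=\{p_x:x\in W\}$. They have only positive antecedents and negative consequents. So the minimal c-inconsistent sets are $Z$ and the complementary pairs, and the theory is c-classical. The c-SAF is thus well defined. As there are no premises, it contains all arguments.

Each $p_x$ has exactly one argument $A_x$, and each $\neg p_x$ has exactly one argument $B_x$. There are no other arguments. For the head $t$ of $C$, we have $F(B_t)=W-t\lhd C=F(A_t)$. For a non-head $x$, we have $F(B_x)=W\lhd\{x\}=F(A_x)$ by monotonicity. So no attack is a defeat. ∎

**Proposition 4.**

*Proof.* Keep the defeasible rules and the arguments $A_x$ just defined, with fresh atoms $d_x$ as names. Use classical inference and negation, and the axiom $\alpha=\neg\bigwedge_{x\in W}p_x$.

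The conclusion of any argument $B$ follows classically from $\{\alpha\}\cup\{p_x:x\in F(B)\}$. If $F(B)\ne W$, this set entails $p_x$ only for $x\in F(B)$, entails $\neg p_x$ only if $F(B)=W-x$, and entails no $\neg d_x$.

It follows that an argument using a head $t$ uses its whole block: consider an application of $t$ whose proper sub-arguments do not use $t$. Hence an argument for $\neg p_x$ uses all of $W-x$, and all of $W$ if $x$ is not a head. So no rebuttal on an $A_x$ succeeds. Without undercutting, $\alpha$ and all $A_x$ are undefeated, which proves (1).

Every undercutter uses all of $W$, and so defeats itself. For $y\in W$, let $X_y$ derive $\neg d_y$ in one strict step from $\alpha$ and all $A_x$. It defeats every argument using $y$, and is defeated only by undercutters. No admissible set can defend against it, which proves (2). ∎

**Theorem 5.**

*Proof.* A list of pairs $(\Gamma_i,\Delta_i)$ *generates* a monotone relation: $\Gamma\lhd\Delta$ iff $\Gamma\ne\emptyset=\Delta$, or $\Gamma_i\subseteq\Gamma$ and $\Delta\subseteq\Delta_i$ for some $i$. Every comparison containing the list contains this relation. The relation is asymmetric iff there are no $i,j$, possibly equal, with $\Gamma_i\subseteq\Delta_j$ and $\Gamma_j\subseteq\Delta_i$. We also use the following observation.

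(†) Suppose every $\Gamma_i$ has the form $U-v$. If $t\in C\subseteq W$ and $W-t\lhd C$, then $W=U$, and $C\subseteq\Delta_i$ for some $i$ with $\Gamma_i=U-t$.

(1) By Theorem 2, the maximal safe comparisons are the $n!$ elitist comparisons of linear orders. None contains another, as they disagree on singletons.

Now fix distinct $s,t\in U$, and put $R=U\setminus\{s,t\}$ and $k=\lfloor|R|/2\rfloor$. For a family $\mathcal F$ of $k$-subsets of $R$, let $\lhd_{\mathcal F}$ be generated by

- $(U-s,\ X\cup\{s\})$ for $X\in\mathcal F$;
- $(U-t,\ (R\setminus Y)\cup\{t\})$ for the $k$-subsets $Y\notin\mathcal F$.

The left sets are larger than the right sets, so this is a comparison. By (†), a c-deadlock would have exactly two blocks, headed by $s$ and $t$. It would require $X\cup(R\setminus Y)=R$ with $X\in\mathcal F$ and $Y\notin\mathcal F$. But then $Y=X$. So $\lhd_{\mathcal F}$ is c-safe.

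If $X\in\mathcal F\setminus\mathcal F'$, any comparison containing both $\lhd_{\mathcal F}$ and $\lhd_{\mathcal F'}$ has the c-deadlock with blocks $X\cup\{s\}$ and $(R\setminus X)\cup\{t\}$. Different families therefore extend to different maximal c-safe comparisons.

(2) Test the generated relation for asymmetry. It then suffices to test it for deadlocks or c-deadlocks, since these persist in larger comparisons. The deletion procedure of Theorem 2 finds a deadlock or a suitable linear order in polynomial time. A c-deadlock can be verified in polynomial time, so the second problem is in coNP.

For hardness, take a CNF formula with at least three variables. Let $U$ consist of its variables and clauses. For each variable $v$ and truth value $b$, list the pair $(U-v,\ \{v\}\cup K_{v,b})$, where $K_{v,b}$ is the set of clauses satisfied by $v=b$. Left sets contain at least two variables and right sets contain one, so the generated relation is a comparison.

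By (†), a c-deadlock is precisely a partition of $U$ with one block for each variable $v$, headed by $v$ and contained in some $\{v\}\cup K_{v,b}$. Such a partition exists iff the formula is satisfiable. ∎

### 7.2 Proofs for Section 4

**Proposition 6.**

*Proof.* Dominance and strict inclusion are both monotone and transitive, and put non-empty sets below $\emptyset$. Dominance is irreflexive because finite non-empty sets have minimal elements. Composing it with strict inclusion, in either order, gives dominance by monotonicity. So their union is also transitive and irreflexive.

If $w$ is minimal in $W$, no subset of $W$ is below a set containing $w$ under $\lhd_{\mathtt{Dom}}$. Thus $\lhd_{\mathtt{Dom}}$ has neither deadlocks nor c-deadlocks. Adding strict inclusion creates no c-deadlock, because $W-t$ never includes a block containing $t$. However, it makes every two-element set a deadlock. ∎

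**Lemma 15.** Let $\lhd$ be c-safe, and let $W\subseteq U$ be finite and non-empty. Let $N$ be the set of $w\in W$ for which $W-w\lhd\{w\}$ fails. Then there are $w\in N$ and $T\subseteq W\setminus N$, with $|T|<|N|$, such that for all $\Gamma,\Delta\subseteq W$ with $\Gamma\lhd\Delta$:

(a) $\Delta\setminus\Gamma$ is disjoint from $N$;

(b) if $w\in\Delta$, then $\Delta\setminus\Gamma\subseteq T$.

*Proof.* For $w\in N$, let $T_w=\{t\in W: W-t\lhd\{w,t\}\}$. By monotonicity, $T_w\subseteq W\setminus N$.

Suppose $|T_w|\ge|N|$ for all $w\in N$, which includes the case $N=\emptyset$. We can then greedily choose distinct elements $t_w\in T_w$. The blocks $\{w,t_w\}$ with heads $t_w$, together with singleton blocks for the remaining elements, form a c-deadlock. This contradicts Theorem 3. So some $w\in N$ has $|T_w|<|N|$, and we put $T=T_w$.

If $t\in\Delta\setminus\Gamma$, then $W-t\lhd\Delta$. Both (a) and (b) now follow by monotonicity. ∎

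**Theorem 8 [Most decisive comparisons].**

*Proof.* Apply Lemma 15 to a set $W$ of size $m$. Put $a=m-|N|$ and $d=|T|$, so that
$$d\le a,\qquad a+d\le m-1.$$
We count the pairs $\Gamma\lhd\Delta$ of subsets of $W$ with $w\in\Gamma\cup\Delta$. Each other element has four possible positions relative to $\Gamma$ and $\Delta$, or three if it is excluded from $\Delta\setminus\Gamma$.

- By (a), no pair has $w\in\Delta\setminus\Gamma$.
- By (a), at most $4^a3^{m-1-a}$ pairs have $w\in\Gamma\setminus\Delta$.
- By (b) and irreflexivity, at most $4^d3^{m-1-d}-2^{m-1}$ pairs have $w\in\Gamma\cap\Delta$.

Let $\rho=4/3$. Since $(\rho^a-1)(\rho^d-1)\ge0$,
$$\rho^a+\rho^d\le\rho^{a+d}+1\le\rho^{m-1}+1.$$
The total is therefore at most
$$3^{m-1}(\rho^a+\rho^d)-2^{m-1}\le4^{m-1}+3^{m-1}-2^{m-1}.$$
Start with $W=U$, delete $w$, and repeat. Every pair is counted exactly once, and summing over $m=1,\dots,n$ gives $g(n)$.

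Equality requires $ad=0$ and $a+d=m-1$ at each step. As $d\le a$, this means $d=0$ and $N=\{w\}$. It also requires every pair allowed by the count to be present. These are the pairs with $w\in\Gamma\setminus\Delta$, and those with $w\in\Delta\subsetneq\Gamma$. Hence $\lhd$ is $\lhd^+_{\mathtt{Eli}}$ for the order of deletion. Conversely, $\lhd^+_{\mathtt{Eli}}$ has exactly these pairs, and is c-safe by Proposition 6.

By asymmetry, the probability of being unranked is at least
$$1-\frac{2g(n)}{4^n}=\frac13-\left(\frac34\right)^n+2^{1-n}-\frac{4^{-n}}3\ \ge\ \frac13-\left(\frac34\right)^n.\qquad∎$$

**Proposition 9 [Drowning].**

*Proof.* Sufficiency follows from Proposition 6 and Theorem 3. Conversely, suppose that $\Gamma\lhd\Delta$ is not a pair of $\lhd^+_{\mathtt{Eli}}$. Then the least element $w$ of $W=\Gamma\cup\Delta$ is in $\Delta$, and there is some $t\in\Delta\setminus\Gamma$. So $W-t\lhd\{w,t\}$. Every $x\in W\setminus\{w,t\}$ has $\{w\}\lhd\{x\}$, and hence $W-x\lhd\{x\}$. These blocks form a c-deadlock. ∎

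**Theorem 10 [Greatest liftings].**

*Proof.* Sufficiency follows from Proposition 6 and Theorems 2 and 3.

For necessity, suppose $\Gamma\lhd_P\Delta$ but not $\Gamma\lhd_{\mathtt{Dom}}\Delta$. By Definition 9 we may assume $P=\Gamma\cup\Delta$. Some $y\in\Delta$ has no element of $\Gamma$ strictly below it. Replacing $y$ by a minimal element of $\Delta$ below it, we may assume that $y$ belongs to the set $M$ of minimal elements of $P$. Any two members of $M$ are equivalent or incomparable.

We build a finite preorder $W$ in which every minimal element can play the role of $y$. Its *base* $D$ consists of $2|P|$ mutually incomparable equivalence classes, each of size $2|P|$. For every embedding $e:M\to D$, add a fresh copy $\{z_e:z\in P\setminus M\}$ of $P\setminus M$, ordered as in $P$. For $b\in D$, put $b\le z_e$ iff $b$ is equivalent to $e(u)$ for some $u\in M$ with $u\le z$. There are no other relations.

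This is a preorder, and each $e$ extends to an embedding $\hat e:P\to W$ by $\hat e(z)=z_e$. Hence $\hat e(\Gamma)\lhd_W\hat e(\Delta)$. Each $x\in W\setminus D$ lies strictly above a base element, so
$$W-x\lhd_W\{x\}\qquad(x\in W\setminus D).\tag{‡}$$
By the symmetry of $D$, each $b\in D$ equals $e_b(y)$ for some embedding $e_b$. Monotonicity gives $W\lhd_W\{b\}$. Together with (‡), this makes $W$ a deadlock, which proves the first claim.

Now suppose also that $\Gamma\supsetneq\Delta$ fails. As $\Gamma\ne\Delta$, there is some $t\in\Delta\setminus\Gamma$. For every $e$,
$$W-\hat e(t)\lhd_W\{\hat e(y),\hat e(t)\}.$$
We cover $D$ by disjoint blocks of this form.

- If $t=y$, use the singletons $\{b\}$.
- If $t\notin M$, use the blocks $\{b,t_{e_b}\}$. They are disjoint because the embeddings $e_b$ are distinct.
- If $t\in M-y$, divide $D$ into pairs, whose members are equivalent if $t$ and $y$ are, and incomparable otherwise. This is possible because the number and size of the classes are even. By symmetry, each pair is $\{e(y),e(t)\}$ for some $e$.

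By (‡), the remaining elements can be singleton blocks. This is a c-deadlock. ∎

**Theorem 11 [Degrees of strength].**

*Proof.* (1) We always have $f(W)\le\min_{x\in W}f(\{x\})$, and $W$ is a deadlock iff the inequality is strict. Apply Theorem 2.

For (2) and (3), let $f$ be c-safe. We claim that every $W$ with $|W|\ge3$ has an element $w$ such that the subsets of $W$ containing $w$ take at most three values. Take $N$, $w$ and $T$ from Lemma 15.

*Case $|N|=1$.* Then $T=\emptyset$, so two subsets containing $w$ have the same value unless one includes the other. Hence all $\{w,x\}$ with $x\ne w$ have a common value $v$. Each $W-x$ with $x\neq w$ is incomparable under inclusion with $\{w,x\}$, so it also has value $v$. Every set strictly between $\{w\}$ and $W$ lies between sets of these two kinds, and so has value $v$.

*Case $|N|\ge2$.* For distinct $u,u'\in N$ we have $f(\{u\})\le f(W-u)\le f(\{u'\})$. By symmetry, all these numbers equal one value $v$.

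Suppose distinct $t,t'\in W$ satisfy $f(W-t)<v$ and $f(W-t')<v$. Neither is in $N$. The disjoint sets $\{w,t\}$ and $(N-w)\cup\{t'\}$ each omit a member of $N$, so each has value at least $v$. With heads $t$ and $t'$, and singleton blocks for the other elements, they form a c-deadlock.

So at most one $t$ has $f(W-t)<v$. A set containing $w$ has value at most $v$. It has value at least $v$ unless it is $W$ or this exceptional $W-t$. The claim follows.

Deleting such elements in turn until two remain gives at most $3(n-2)+4=3n-2$ values. If $n\ge4$, there is a chain of four sets containing $w$, and the claim for $W=U$ gives (3).

For sharpness, let $U=\{1,\dots,n\}$ and $f(\emptyset)=3n+2$. If $\Gamma$ has least element $m$, put
$$f(\Gamma)=\begin{cases}3m+1&\text{if }\Gamma=\{m\},\\ 3m-1&\text{if }\Gamma=\{m,\dots,n\}\text{ and }m<n,\\ 3m&\text{otherwise.}\end{cases}$$
This is a measure with $1+n+(n-1)+(n-2)=3n-2$ values. Its comparison is contained in $\lhd^+_{\mathtt{Eli}}$, and so is c-safe. ∎

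### 7.3 Proofs for Section 5

**Proposition 12.**

*Proof.* Suppose not. Take $G$ from Lemma 14, and a maximal $A\in G$ with $s(A)$ least. Every member of $G$ is a sub-argument of a maximal member, so $s(A)=\min_{A'\in G}f(F(A'))$. Hence every $B$ with $\mathtt{Exp}(B)\subseteq G$ has $s(B)\ge s(A)$. This contradicts Lemma 14(b). ∎
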